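\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pa}{\mathsf{a}}
\newcommand{\pb}{\mathsf{b}}
\newcommand{\pc}{\mathsf{c}}
\newcommand{\Loss}{\operatorname{Loss}}
\title{\bf A Trichotomy for the Worst-Case Filter Dimension in Linear Quadratic Stackelberg Games with Uncontrolled Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Zheng and Shi solved a linear-quadratic partially observed Stackelberg game by finitely many filtering equations, assuming that the follower knows everything the leader knows. We determine how much of this survives when such inclusions are dropped. The game has a finite horizon, a scalar state, bounded measurable coefficients, one leader, a fixed number of followers with common state weights, and observations that the controls do not affect. Prescribe any partial order of inclusions among the players' filtrations, and let $\Delta$ be the largest number of players incomparable with one player. The worst-case dimension of linear filters that play the equilibrium with loss at most $\varepsilon$ is bounded if $\Delta=0$, has exact order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ if $\Delta=1$, and is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ if $\Delta\geq2$. In an explicit instance of the model of Zheng and Shi without their inclusion, the leader's best $n$-dimensional linear filter loses $n^{-12n}e^{O(n)}$, and no finite-dimensional Lipschitz filter is exact. The lower bounds use time-varying coefficients. Their orders persist for nonlinear filters whose size and sensitivity are polynomial in $1/\varepsilon$.

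\section{Introduction}

In a Stackelberg differential game the leader commits to a control and the followers answer it optimally. When the game is linear-quadratic (LQ for short), one hopes for an equilibrium that each player can run from finitely many state variables. Yong \cite{Yong02} obtained such a representation under complete information. Shi et al.\ \cite{SWX16,SWX20} obtained it for nested and for overlapping information generated by components of a Brownian motion. In both cases the players' conditional expectations commute.

Zheng and Shi \cite{ZS} passed to information generated by a noisy sensor. Their follower reads the sensor, and their leader in effect observes the sensor's noise. They assume that the leader's filtration is contained in the follower's, reduce the observations to uncontrolled ones by a state decomposition, and express the equilibrium through two filtering equations. They propose multiple followers as an extension. Li et al.\ \cite{LHSZ} treat multiple followers who share one observation, again under an inclusion hypothesis.

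Without inclusions, each player has to estimate the estimates of the others, and so on. This difficulty goes back at least to Willman \cite{Wil69} in differential games and to Townsend \cite{Tow83} in economics. Whittle and Rudge \cite{WR74} and Makarov and Rytchkov \cite{MR12} gave stationary models, with signals that depend on the actions, whose linear solutions are not finite-dimensional. In the other direction, Huo and Takayama \cite{HT25} proved that a class of stationary models with exogenous ARMA signals always has finite-state equilibria. Nimark \cite{Nim17} approximates equilibria by truncating the hierarchy of expectations. Recently, Babichenko \cite{Bab26} characterized finite-horizon equilibria by a fixed point problem for kernels. Guan et al.\ \cite{GSS26} studied best responses whose filter dimension grows at each iteration, and observed fast convergence numerically. We know of no matching upper and lower bounds on the dimension needed for a given accuracy.

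This paper proves such bounds for the uncontrolled observations of \cite{ZS} and for every pattern of inclusions. Write $\ell=\log(1/\varepsilon)$. The contributions are the following.

(1) The finite-dimensional representation in \cite{ZS} cannot be freed from its inclusion hypothesis. In an instance of that model whose coefficients take only the values $0$ and $1$, the best linear filter of dimension $n$ costs the leader $n^{-12n}e^{O(n)}$ (Theorem \ref{two}). No player can signal in this instance. So on a finite horizon with time-varying coefficients, exogenous signals do not ensure finite dimension, in contrast with \cite{HT25}.

(2) This is as bad as the two-player game gets. For all bounded measurable coefficients, dimension $O(\ell/\log\ell)$ gives loss at most $\varepsilon$. Neither weak coupling nor solvability of a Riccati equation is assumed.

(3) One more follower changes the answer. If a second follower reads the same sensor part of the time, the dimension can be as large as $\exp(c\sqrt\ell)$, which exceeds every power of $\ell$. Dimension $\exp(C\sqrt\ell)$ suffices for any fixed number of followers with common state weights. Theorem \ref{main} shows that every partial order of inclusions has one of three worst-case orders, and says which.

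(4) The orders of the lower bounds persist for nonlinear filters of polynomially bounded size and sensitivity (Theorem \ref{nonlinear}).

The boundary between the last two orders has a classical counterpart. Two orthogonal projections have a normal form (Halmos \cite{Hal69}), whereas three do not, even if two of them are comparable (Kruglyak and Samoilenko \cite{KS80}). These results are not used in the proofs. For (1) we use standard facts on Cauchy matrices \cite{Sch59,BT17}. For (3) we make the linear independence of iterated integrals (see Fliess \cite{Fli81}) quantitative, by the integrality argument familiar from transcendental number theory.

Section 2 formulates the game. Section 3 states the main theorem and proves its upper bounds. Sections 4 and 5 prove the lower bounds for two and for three players. Section 6 lists what remains open.

\section{Problem Formulation}

Let $\mathbf W$ be a standard Brownian motion on $[0,T]$ of dimension at least two, with first two components $W,\bar W$ and augmented filtration $(\F_t)$. Let $\mathcal H=L^2_\F(0,T;\mathbb R)$. Let $\mathcal E$ be the Hilbert space of the Gaussian variables $\int_0^Tg^\top d\mathbf W$ with deterministic $g\in L^2$.

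Player $0$ is the leader and players $1,\dots,N$ are the followers. The scalar state satisfies
\begin{equation}\label{state}
dx=\Big[Ax+\sum_{i=0}^NB_iv_i\Big]dt+\Sigma^\top d\mathbf W,\qquad x(0)=0 .
\end{equation}
Let $x^0$ be the solution with all controls zero. Player $i$ observes
\begin{equation}\label{obs}
dY_i=F_i\,x^0\,dt+H_i\,d\mathbf W,\qquad Y_i(0)=0,
\end{equation}
where $H_i(t)$ is an orthogonal projection matrix and the vector $F_i(t)$ lies in its range. Let $(\G^i_t)$ be the augmented filtration of $Y_i$. The admissible set of player $i$ is $\mathcal U_i=L^2_{\G^i}(0,T;\mathbb R)$, and the cost functionals are
\begin{equation}
\begin{aligned}
J_0&=\E\Big[\int_0^T(\bar Lx^2+R_0v_0^2)dt+\bar Mx(T)^2\Big],\\
J_i&=\E\Big[\int_0^T(Lx^2+R_iv_i^2)dt+Mx(T)^2\Big],\qquad 1\leq i\leq N.
\end{aligned}
\end{equation}
Fix $N\geq1$, a number $\Lambda\geq2$ and a partial order $\preceq$ on $\{0,\dots,N\}$. We consider all games that satisfy the following assumptions.

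\medskip
{\bf(A1)} The coefficients are deterministic Borel functions of $t$, and $M,\bar M$ are constants. Moreover $T,|A|,|B_i|,|\Sigma|,|F_i|\leq\Lambda$, \ $0\leq L,\bar L,M,\bar M\leq\Lambda$, \ and $\Lambda^{-1}\leq R_i\leq\Lambda$.

{\bf(A2)} If $i\preceq j$, then $\G^i_t\subseteq\G^j_t$ for all $t$.
\medskip

Throughout, $C$ denotes a positive constant that depends only on $N$ and $\Lambda$ and may change from line to line.

\begin{definition}
For $v_0\in\mathcal U_0$, let $\Gamma(v_0)\in\mathcal U_1\times\dots\times\mathcal U_N$ be the followers' Nash equilibrium given $v_0$. The Stackelberg equilibrium is $\bar v=(\bar v_0,\Gamma(\bar v_0))$, where $\bar v_0$ minimizes $J_0(v_0,\Gamma(v_0))$. The loss of a control $v$ is
\[
\Loss_0(v)=J_0(v,\Gamma(v))-J_0(\bar v),\qquad \Loss_i(v)=J_i(v,\bar v_{-i})-J_i(\bar v)\quad(i\geq1).
\]
\end{definition}

Lemma \ref{opt} shows that $\Gamma(v_0)$ and $\bar v_0$ exist and are unique.

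\begin{definition}
A linear filter of dimension $n$ for player $i$ is a control of the form
\begin{equation}\label{filter}
dZ=K_1Z\,dt+K_2\,dY_i,\quad Z(0)=0\in\mathbb R^n,\qquad v=K_3Z+K_4,
\end{equation}
with deterministic matrix functions $K_1\in L^1$ and $K_2,K_3,K_4\in L^2$. For a game $\mathfrak g$, let $n_{\mathfrak g}(\varepsilon)$ be the least $n$ such that every player has a linear filter of dimension $n$ with loss at most $\varepsilon$. Let $n(\varepsilon)$ be the supremum of $n_{\mathfrak g}(\varepsilon)$ over the games satisfying {\bf(A1)} and {\bf(A2)}.
\end{definition}

\begin{Remark}
The model of \cite{ZS} has $N=1$, $\Sigma=(c,\bar c)^\top$, $H_0=H_1={\rm diag}(1,0)$, $F_0=0$ and $F_1=(f_1,0)^\top$, and our $v_0$ is called $v_2$ there. Its state estimate feedbacks have the form \eqref{filter}. We omit its initial value and affine terms. They only add deterministic functions to the equilibrium controls, because each cost splits into a function of the means and a function of the centred processes.

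Equation \eqref{obs} is the uncontrolled observation over which the follower's problem is solved in \cite{ZS}. If the sensors read $x$ in place of $x^0$ and no inclusion holds, the players can signal to each other, and our upper bounds do not cover that game. Our lower bounds do, because in all our examples $F_ix=F_ix^0$ for every choice of controls.
\end{Remark}

\begin{Remark}
In the model of \cite{ZS} the inclusion is exceptional. If $W$ is $\G^1$-adapted, then so is $\int_0^tf_1x^0ds$. Hence the follower's filtering error $\tilde x$ satisfies $f_1\tilde x=0$, and its equation reduces to $d\tilde x=A\tilde x\,dt+\bar c\,d\bar W$. It follows that $f_1(t)\int_0^t\bar c^{\,2}ds=0$ for almost every $t$. For constant coefficients this means $f_1\bar c=0$.
\end{Remark}

\section{Main Result}

The relevant feature of the partial order is
\[
\Delta=\max_i\ \#\{j:\ j\not\preceq i\ \text{ and }\ i\not\preceq j\}.
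\]

\begin{theorem}\label{main}
Let $\ell=\log(1/\varepsilon)$. For the class of games satisfying {\bf(A1)} and {\bf(A2)}, the following holds for all sufficiently small $\varepsilon>0$.

{\rm(i)} If $\Delta=0$, then $n(\varepsilon)\leq n(0)\leq(N+2)(N+5)+1$.

{\rm(ii)} If $\Delta=1$, then $C^{-1}\ell/\log\ell\leq n(\varepsilon)\leq C\ell/\log\ell$.

{\rm(iii)} If $\Delta\geq2$, then $\exp(C^{-1}\sqrt\ell)\leq n(\varepsilon)\leq\exp(C\sqrt\ell)$.

\noindent In {\rm(ii)}, one game satisfies the lower bound for all small $\varepsilon$. In {\rm(iii)}, one game satisfies it along a sequence $\varepsilon\to0$.
\end{theorem}

Case (i) is the nested situation of \cite{SWX16,ZS,LHSZ} and is included for completeness. The game of \cite{ZS} without its inclusion has $\Delta=1$. If one requires only that every follower knows what the leader knows, then $\Delta=N-1$.

\subsection{Optimization for the Followers and the Leader}

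Let $\mathsf P_i$ be the orthogonal projection of $\mathcal H$ onto $\mathcal U_i$, so that $(\mathsf P_iu)(t)=\E[u(t)|\G^i_t]$. Put $\Phi(t,s)=\exp\int_s^tA$ and
\[
(\mathsf Ku)(t)=\int_0^t\Phi(t,s)u(s)ds,\qquad
(\mathsf Ty)(t)=\E\Big[M\Phi(T,t)y(T)+\int_t^T\Phi(s,t)L(s)y(s)ds\,\Big|\,\F_t\Big].
\]
Define $\bar{\mathsf T}$ in the same way from $\bar L,\bar M$. By Fubini's theorem,
\begin{equation}\label{dual}
\langle\mathsf Ty,u\rangle=\E\Big[\int_0^TLy\,\mathsf Ku\,dt+My(T)(\mathsf Ku)(T)\Big].
\end{equation}
Hence $\mathsf G=\mathsf{TK}$ and $\bar{\mathsf T}\mathsf K$ are self-adjoint and nonnegative on $\mathcal H$. So is $\mathsf B=\sum_{i\geq1}\beta_i\mathsf P_i$, where $\beta_i=B_i^2/R_i$.

\begin{lemma}\label{opt}
Let {\bf(A1)} hold. The Stackelberg equilibrium exists, is unique, and is characterized by \eqref{state} together with
\begin{equation}\label{foc}
\left\{
\begin{aligned}
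&\bar v_0=-R_0^{-1}B_0\mathsf P_0\lambda,\qquad \bar v_i=-R_i^{-1}B_i\mathsf P_ip\quad(i\geq1),\\
&p=\mathsf Tx,\qquad (I+\mathsf{GB})\lambda=\bar{\mathsf T}x .
\end{aligned}
\right.
\end{equation}
These processes take values in $\mathcal E$ and have norm at most $C$. For every $i$ and $v\in\mathcal U_i$,
\begin{equation}\label{loss}
\|R_i^{1/2}(v-\bar v_i)\|^2\leq\Loss_i(v)\leq C\|v-\bar v_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $i\geq1$ the cost $J_i$ is a convex quadratic function of $v_i$. By \eqref{dual} its gradient is $2(R_iv_i+B_i\mathsf P_i\mathsf Tx)$. Write $x=x^0+\mathsf Ku$ with $u=\sum_{i\geq0}B_iv_i$. The followers' Nash equilibria then correspond one-to-one to the solutions of
\[
(I+\mathsf{BG})u=B_0v_0-\mathsf{BT}x^0 .
\]
The operator on the left has the inverse $I-\mathsf B^{1/2}(I+\mathsf B^{1/2}\mathsf G\mathsf B^{1/2})^{-1}\mathsf B^{1/2}\mathsf G$, of norm at most $C$. So $\Gamma$ is well defined and affine. The function $J_0(v_0,\Gamma(v_0))$ is then quadratic, with gradient $2(R_0v_0+B_0\mathsf P_0\lambda)$, where $\lambda=(I+\mathsf{GB})^{-1}\bar{\mathsf T}x$.

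For each player, the quadratic part of the function being minimized lies between $\|R_i^{1/2}v_i\|^2$ and $C\|v_i\|^2$. This gives existence, uniqueness, \eqref{foc} and \eqref{loss}. The norm bounds follow from $\|\bar v_0\|^2\leq\Lambda J_0(0,\Gamma(0))\leq C$.

The closed subspace of $\mathcal E$-valued processes contains $\mathsf Tx^0$ and $\bar{\mathsf T}x^0$. It is invariant under the self-adjoint operators $\mathsf P_i$, $\mathsf G$, $\bar{\mathsf T}\mathsf K$ and under deterministic multipliers. So the orthogonal projection onto it maps the solution $(\bar v,p,\lambda)$ to a solution, and by uniqueness it fixes that solution.
\end{proof}

Put $y=-\mathsf{KB}\lambda$, so that $\lambda=\bar{\mathsf T}x+\mathsf Ty$. The components of $\Xi=(x,y,p,\lambda)^\top$ are semimartingales with the drifts
\[
Ax-\mathsf Bp-\beta_0\mathsf P_0\lambda,\qquad Ay-\mathsf B\lambda,\qquad -Ap-Lx,\qquad -A\lambda-\bar Lx-Ly .
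\]
Hence there are deterministic $4\times4$ matrix functions $\mathcal A,\mathcal A_i$, bounded by $C$, such that
\begin{equation}\label{bsde}
\Xi(t)=\E\Big[\Xi(T)-\int_t^T\Big(\mathcal A\Xi+\sum_{i=0}^N\mathcal A_i\mathsf P_i\Xi\Big)ds\,\Big|\,\F_t\Big].
\end{equation}
Also $\Xi(T)\in\mathcal E^4$ and $\|\Xi(T)\|\leq C$.

\subsection{Filtering Equations}

Equation \eqref{bsde} involves a different conditional expectation at each time. We now replace these by the fixed projections $\Pi_i=\E[\,\cdot\,|\G^i_T]$ of $\mathcal E$, at the price of terms of rank one.

Let $\hat x_i(t)=\E[x^0(t)|\G^i_t]$, $\tilde x_i=x^0-\hat x_i$ and $\mathcal P_i=\E\tilde x_i^2\leq C$. The Kalman--Bucy theorem \cite[Chapter 10]{LS77} states that
\begin{equation}\label{kb}
\left\{
\begin{aligned}
d\hat x_i&=A\hat x_i\,dt+(H_i\Sigma+\mathcal P_iF_i)^\top d\widetilde W_i,\\
d\widetilde W_i&=dY_i-F_i\hat x_i\,dt=F_i\tilde x_i\,dt+H_i\,d\mathbf W,
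\end{aligned}
\right.
\end{equation}
where the innovation $\widetilde W_i$ generates $\G^i$ and has independent centred Gaussian increments of covariance $H_i\,dt$. (For singular $H_i$, apply the theorem after adding $(I-H_i)d\mathbf W'$ to $dY_i$, with $\mathbf W'$ an independent Brownian motion. This adds only independent information.)

\begin{lemma}\label{rankone}
Let {\bf(A1)} hold and $X\in\mathcal E$. There is a deterministic $g\in L^2$ with $\E[X|\G^i_t]=\int_0^tg^\top d\widetilde W_i$ for all $t$. Moreover,
\begin{equation}\label{key}
\E[X|\G^i_t]=\E\big[\Pi_iX+\chi_{i,t}(X)\,\tilde x_i(T)\,\big|\,\F_t\big],
\end{equation}
where $\chi_{i,t}$ is a linear functional on $\mathcal E$, continuous in $t$ and of norm at most $C$.
\end{lemma}

\begin{proof}
All variables are jointly Gaussian. So $\Pi_iX=\int_0^Tg^\top d\widetilde W_i$ for a unique $g=H_ig$, and $\|g\|_{L^2}\leq\|X\|$. This gives the first claim.

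By \eqref{kb}, the drift of $\tilde x_i$ in the filtration $\F$ is $\tilde A_i\tilde x_i$, where $\tilde A_i=A-\Sigma^\top F_i-\mathcal P_i|F_i|^2$. Hence, for $t\leq s\leq T$,
\[
\E[\tilde x_i(s)|\F_t]=e^{-\int_s^T\tilde A_i}\,\E[\tilde x_i(T)|\F_t].
\]
Therefore
\[
\E[\Pi_iX|\F_t]-\E[X|\G^i_t]=\E\Big[\int_t^Tg^\top d\widetilde W_i\,\Big|\,\F_t\Big]
=\Big(\int_t^Tg(s)^\top F_i(s)e^{-\int_s^T\tilde A_i}ds\Big)\E[\tilde x_i(T)|\F_t].
\]
Let $\chi_{i,t}(X)$ be minus the integral in parentheses.
\end{proof}

\begin{lemma}\label{ode}
Let {\bf(A1)} hold, and let $\Upsilon:[0,T]\to\mathcal E^4$ solve the linear ordinary differential equation
\begin{equation}\label{ups}
\dot\Upsilon=\mathcal L(t)\Upsilon:=\mathcal A\Upsilon+\sum_{i=0}^N\mathcal A_i\big(\Pi_i\Upsilon+\chi_{i,t}(\Upsilon)\,\tilde x_i(T)\big),\qquad\Upsilon(T)=\Xi(T),
\end{equation}
where $\Pi_i$ and $\chi_{i,t}$ act on each component. Then $\|\Upsilon(t)\|\leq C$ and $\Xi(t)=\E[\Upsilon(t)|\F_t]$.
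\end{lemma}

\begin{proof}
The bound follows from $\|\mathcal L(t)\|\leq C$. Put $\Xi'(t)=\E[\Upsilon(t)|\F_t]$. By \eqref{key},
\[
\E[\dot\Upsilon(s)|\F_s]=\mathcal A\Xi'(s)+\sum_i\mathcal A_i\,\E[\Xi'(s)|\G^i_s].
\]
So $\Xi'$ satisfies \eqref{bsde} with the same terminal value as $\Xi$. In the $L^2(\Omega)$ norm we get $\|\Xi(t)-\Xi'(t)\|\leq C\int_t^T\|\Xi(s)-\Xi'(s)\|ds$, and Gronwall's inequality gives $\Xi=\Xi'$.
\end{proof}

\subsection{Construction of the Filters}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
By \eqref{foc} and Lemma \ref{ode}, $\bar v_i(t)=-R_i^{-1}B_i\E[\Upsilon_*(t)|\G^i_t]$, where $\Upsilon_*$ is one component of $\Upsilon$. Suppose that a subspace $\mathcal V\subset\mathcal E$ has the orthonormal basis $X_1,\dots,X_r$, and that ${\rm dist}(\Upsilon(t),\mathcal V^4)\leq\eta$ for all $t$. By \eqref{loss}, the control
\[
v(t)=-R_i^{-1}B_i\sum_{j=1}^r\langle\Upsilon_*(t),X_j\rangle Z_j(t),\qquad Z_j(t)=\E[X_j|\G^i_t],
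\]
has loss at most $C\eta^2$. Lemma \ref{rankone} gives $dZ_j=g_j^\top(dY_i-F_i\hat x_i\,dt)$. So $v$ is a linear filter with state $(\hat x_i,Z_1,\dots,Z_r)$, of dimension $r+1$.

It remains to choose $\mathcal V$. For $\tau\in[0,T]$, let $\mathcal V_m(\tau)$ be the span of all vectors $\Pi_{i_1}\cdots\Pi_{i_l}X$ with $0\leq l\leq m$, where $X$ is a component of $\Upsilon(\tau)$ or one of $\tilde x_0(T),\dots,\tilde x_N(T)$. Each $\mathcal L(t)$ maps $\mathcal V_m(\tau)^4$ into $\mathcal V_{m+1}(\tau)^4$. So the $m$-th Picard iterate of \eqref{ups}, started from $\Upsilon(\tau)$ at time $\tau$, lies in $\mathcal V_m(\tau)^4$. Consequently
\begin{equation}\label{picard}
{\rm dist}\big(\Upsilon(t),\mathcal V_m(\tau)^4\big)\leq C\,\frac{(C|t-\tau|)^{m+1}}{(m+1)!}.
\end{equation}
By {\bf(A2)}, $\Pi_i\Pi_j=\Pi_j\Pi_i=\Pi_i$ whenever $i\preceq j$. So we need only the products in which neighbouring indices are incomparable. With $0^0=1$, this gives
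\begin{equation}\label{count}
\dim\mathcal V_m(\tau)\leq(N+5)\Big(1+(N+1)\sum_{l=0}^{m-1}\Delta^l\Big).
\end{equation}

If $\Delta=0$, then $\mathcal V_m(T)=\mathcal V_1(T)$ for all $m\geq1$. Letting $m\to\infty$ in \eqref{picard} proves (i).

If $\Delta=1$, take $\mathcal V=\mathcal V_m(T)$. The dimension is at most $Cm$ and the loss is at most $C^m/(m!)^2$. So $m$ of order $\ell/\log\ell$ suffices.

If $\Delta\geq2$, choose at most $C2^m$ points $\tau$ such that, for every $t$, the factor $C|t-\tau|$ in \eqref{picard} is at most $2^{-m}$ for one of them. Let $\mathcal V$ be the sum of the corresponding spaces $\mathcal V_m(\tau)$. The dimension is at most $C(2\Delta)^m$ and the loss is at most $C4^{-m^2}$. So $m$ of order $\sqrt\ell$ suffices.
\end{proof}

\section{An Explicit Solution for Two Incomparable Players}

\subsection{Two-Stage Games}

In all our examples the players first observe and then act. A \emph{two-stage game} has
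\[
T=2,\quad A=M=\bar M=0,\quad R_i=1,\quad L=\bar L=1_{(1,2]},\quad \Sigma^\top d\mathbf W=1_{[0,1]}d\bar W,
\]
with $B_i=0$ on $[0,1]$ and $F_i=0$ on $(1,2]$. Then $F_ix=F_ix^0$ for all controls, and $x(1)=\xi:=\bar W(1)$.

Let $\mathcal E_1$ be the $\F_1$-measurable part of $\mathcal E$. We identify $\int_0^1g\,dW+\int_0^1\bar g\,d\bar W$ with the pair $(g,\bar g)$, so that $\xi=(0,1)$. The observations after time $1$ are independent of $\F_1$. Hence $\E[X|\G^i_t]=\Pi_iX\in\mathcal E_1$ for $X\in\mathcal E_1$ and $t\geq1$. We parametrize the second stage by $s=2-t\in[0,1)$, and define on $L^2=L^2(0,1)$
\[
(Sg)(s)=\int_0^sg,\qquad(S^*g)(s)=\int_s^1g,\qquad G=SS^*,\qquad\iota(s)=s .
\]
On $L^2\otimes\mathcal E_1$, put $U=G\beta_0\otimes\Pi_0$ and $V=\sum_{i\geq1}G\beta_i\otimes\Pi_i$, where $\beta_i$ acts by multiplication.

\begin{lemma}\label{stage}
In a two-stage game, suppose that $\lambda,p\in L^2\otimes\mathcal E_1$ satisfy
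\begin{equation}\label{red}
\big((I+V)^2+U\big)\lambda=\iota\otimes\xi,\qquad p=(I+V)\lambda .
\end{equation}
Then the equilibrium controls vanish on the first stage. On the second stage they are $\bar v_0=-B_0\Pi_0\lambda$ and $\bar v_i=-B_i\Pi_ip$ for $i\geq1$.
\end{lemma}

\begin{proof}
For these controls $u=\sum B_i\bar v_i$ lies in $L^2\otimes\mathcal E_1$. On the second stage $x=\xi+S^*u$, and
\[
\mathsf Tx=\bar{\mathsf T}x=Sx=\iota\otimes\xi-Vp-U\lambda=p,\qquad(I+\mathsf{GB})\lambda=(I+V)\lambda=p .
\]
On the first stage, define $p$ and $\lambda$ by the second line of \eqref{foc}. These values affect nothing else, because $B_i=0$ there. So \eqref{foc} holds.
\end{proof}

We use three filtrations. The first, $\mathcal W$, is generated by $W$. For $0<\zeta\leq1$ and an indicator function $f$ on $[0,1]$, let $\mathcal Y^f$ be generated by
\[
dY=f\,(\zeta x^0dt+dW)\ \text{ on }[0,1],\qquad dY=dW\ \text{ on }(1,2].
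\]
Let $\mathcal Y$ be the case $f\equiv1$. Then $\mathcal Y^f\subseteq\mathcal Y$, and $\mathcal W$ and $\mathcal Y$ are the leader's and the follower's filtrations in \cite{ZS}. Denote the projections of $\mathcal E_1$ for $\mathcal W,\mathcal Y^f,\mathcal Y$ by $Q,P_f,P$.

We have $Q(g,\bar g)=(g,0)$, and we identify the range of $Q$ with $L^2$. For $\kappa=f\kappa$, the variable $\int_0^1\kappa\,dY$ is $(\kappa,\zeta S^*\kappa)$. Minimizing the distance to such pairs gives
\begin{equation}\label{Pf}
P_f(g,\bar g)=(\kappa,\zeta S^*\kappa),\qquad\kappa=(I+\zeta^2fGf)^{-1}f(g+\zeta S\bar g).
\end{equation}
In particular,
\begin{equation}\label{QPQ}
Q\xi=0,\qquad QPQ=(I+\zeta^2G)^{-1},\qquad QP\xi=\zeta(I+\zeta^2G)^{-1}\iota .
\end{equation}

We now fit these filtrations to the order $\preceq$ by choosing \emph{active} players. If $\Delta=1$, choose incomparable players $\pa,\pc$, labelled so that $\pc$ is a follower. If $\Delta\geq2$, choose $\pa$ incomparable with two players $\pb,\pc$, labelled so that $\pc\not\preceq\pb$. All other players have $B_j=0$. Each player $j$ receives a filtration according to the set of active players $i\preceq j$:
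\[
\emptyset\mapsto\text{trivial},\qquad\{\pa\}\mapsto\mathcal W,\qquad\{\pb\}\mapsto\mathcal Y^f,\qquad\{\pc\},\{\pb,\pc\}\mapsto\mathcal Y,\qquad\text{any other set}\mapsto\F .
\]
Each of these filtrations has the form \eqref{obs}, and the rule is monotone. So {\bf(A2)} holds, and $\Pi_\pa=Q$, $\Pi_\pb=P_f$, $\Pi_\pc=P$ on $\mathcal E_1$. In our examples the equilibrium control of player $\pa$ has the form
\begin{equation}\label{kernel}
\bar v_\pa(2-s)=\int_0^1\bar h(s,s')\,dW(s'),\qquad\bar h\in L^2\otimes L^2 .
\end{equation}
We write $\sigma_1\geq\sigma_2\geq\cdots$ for singular values.

\begin{lemma}\label{rank}
In a two-stage game with $\G^\pa=\mathcal W$ and \eqref{kernel}, the minimum of $\|v-\bar v_\pa\|^2$ over the linear filters of dimension $n$ equals $\sum_{j>n}\sigma_j(\bar h)^2$.
\end{lemma}

\begin{proof}
For a filter \eqref{filter} and $t>1$, the variable $\E[v(t)|\F_1]-\E v(t)$ is a deterministic linear function of $Z(1)\in\mathbb R^n$. So its kernel has rank at most $n$. Conditioning and centring do not increase the distance to $\bar v_\pa$. The lower bound now follows from Schmidt's theorem, by which the truncated singular value expansion is the best Hilbert--Schmidt approximation of rank $n$. That truncation is realized by $Z_j(t)=\int_0^{t\wedge1}g_j\,dW$, where the $g_j$ are the right singular vectors.
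\end{proof}

\subsection{The Exact Rate}

Take two active players, $\zeta=1$, and $B_\pa=B_\pc=1$ on $(1,2]$. For $N=1$ the leader is $\pa$, and in the notation of \cite{ZS} this is the game
\[
T=2,\qquad\bar c=f_1=1_{[0,1]},\qquad B_1=B_2=L=\bar L=1_{(1,2]},\qquad R=\bar R=1,
\]
with all other data zero. The leader's observation is independent of $x^0$. The leader acts only to correct the errors that the sensor noise causes in the follower's control.

\begin{theorem}\label{two}
In this game $\sigma_n(\bar h)\geq C^{-n}n^{-6n}$ for all $n\geq1$. The infimum of $\Loss_\pa$ over the linear filters of dimension $n$ lies between $C^{-n}n^{-12n}$ and $C^nn^{-12n}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the kernel.} Put $(q,\nu)=(\lambda,2)$ if $\pa$ is the leader, and $(q,\nu)=(p,1)$ otherwise. Then $\bar v_\pa=-Qq$, and \eqref{red} becomes
\[
\big((I+G\otimes P)^\nu+G\otimes Q\big)q=\iota\otimes\xi .
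\]
This operator and $I+V$ are self-adjoint and at least $I$, so \eqref{red} is solvable.

The operator $G$ has the orthonormal eigenbasis $\varphi_j(s)=\sqrt2\sin((j-\frac12)\pi s)$, with eigenvalues $\mu_j=((j-\frac12)\pi)^{-2}$. Also $\iota_j:=\langle\iota,\varphi_j\rangle=(-1)^{j-1}\sqrt2\mu_j$. Writing $q=\sum\varphi_j\otimes q_j$, we get
\[
\big((I+\mu_jP)^\nu+\mu_jQ\big)q_j=\iota_j\xi .
\]
We have $(I+\mu_jP)^{-\nu}=I-\theta_jP$ with $\theta_j=1-(1+\mu_j)^{-\nu}$. Multiplying by $Q(I-\theta_jP)$ and using \eqref{QPQ} gives
\[
\big(1+\mu_j-\mu_j\theta_j(I+G)^{-1}\big)Qq_j=-\iota_j\theta_j(I+G)^{-1}\iota .
\]
So in the basis $\varphi_j\otimes\varphi_l$ the kernel is a Cauchy matrix with weighted rows and columns:
\begin{equation}\label{cauchy}
\bar h_{jl}=\frac{\iota_j\theta_j}{1+\mu_j}\cdot\frac{\iota_l}{y_l-\rho_j},\qquad y_l=1+\mu_l,\qquad\rho_j=\frac{\mu_j\theta_j}{1+\mu_j}.
\end{equation}
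Here $\mu_j/(1+\mu_j)\leq\theta_j\leq2\mu_j$, the sequences $\theta_j$ and $\rho_j$ decrease strictly, and $2/3<y_l-\rho_j<3/2$.

\emph{Step 2: the upper bound.} Put
\[
E(\rho,y)=\prod_{i=1}^n\frac{(\rho-\rho_i)(y-y_i)}{(\rho-y_i)(y-\rho_i)} .
\]
As a function of $y$, the quotient $(1-E(\rho_j,y))/(y-\rho_j)$ vanishes at infinity and has at most simple poles, all among $\rho_1,\dots,\rho_n$. It is therefore a linear combination of the $n$ functions $1/(y-\rho_i)$. Hence the matrix with entries $\bar h_{jl}(1-E(\rho_j,y_l))$ has rank at most $n$. Now $E(\rho_j,y_l)=0$ unless $j,l>n$, and in that case
\[
|E(\rho_j,y_l)|\leq\prod_{i=1}^n\tfrac94\rho_i\mu_i\leq C^nn^{-6n}.
\]
Thus $\sum_{j>n}\sigma_j(\bar h)^2\leq C^nn^{-12n}$.

\emph{Step 3: the lower bound.} By \cite{Sch59}, the entries of the inverse of the matrix $(1/(y_l-\rho_j))_{j,l\leq n}$ have the absolute values
\begin{equation}\label{inv}
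\frac{\prod_i(y_i-\rho_j)(y_l-\rho_i)}{(y_l-\rho_j)\prod_{i\neq j}|\rho_j-\rho_i|\prod_{i\neq l}|\mu_l-\mu_i|},
\end{equation}
where $i$ runs over $1,\dots,n$. We have $|\mu_j-\mu_i|=\pi^2\mu_i\mu_j|i-j|(i+j-1)$ and $\mu_i\geq(\pi n)^{-2}$. Also
\[
\prod_{i\neq j}|i-j|=(j-1)!\,(n-j)!\geq2^{-n}(n-1)!,\qquad\prod_{i\neq j}(i+j-1)\geq(n-1)! .
\]
Hence $\prod_{i\neq j}|\mu_j-\mu_i|\geq C^{-n}n^{-2n}$. For $i<j\leq n$,
\[
\rho_i-\rho_j\geq\theta_i\Big(\frac{\mu_i}{1+\mu_i}-\frac{\mu_j}{1+\mu_j}\Big)\geq\frac{\mu_n(\mu_i-\mu_j)}{(1+\mu_1)^3},
\]
so $\prod_{i\neq j}|\rho_j-\rho_i|\geq C^{-n}n^{-4n}$. Therefore \eqref{inv} is at most $C^nn^{6n}$. For $j,l\leq n$, the row and column weights in \eqref{cauchy} are at least $C^{-1}n^{-4}$ in absolute value. So the smallest singular value of the $n\times n$ corner of $\bar h$ is at least $C^{-n}n^{-6n}$, and then so is $\sigma_n(\bar h)$.

The bounds on the loss follow from Steps 2 and 3, Lemma \ref{rank} and \eqref{loss}.
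\end{proof}

Thus player $\pa$ needs dimension $(\frac1{12}+o(1))\,\ell/\log\ell$. This completes the proof of Theorem \ref{main}(ii).

\section{The Lower Bound for Three Players}

Now let $\Delta\geq2$, with active players $\pa,\pb,\pc$. We choose the times at which $\pb$ and $\pc$ act, and at which $\pb$ observes, so that exponentially many iterated conditional expectations enter the equilibrium independently.

\subsection{Independent Iterated Integrals}

A \emph{colouring} is a Borel map $[0,1)\to\{\pa,\pb,\pc\}$. Let $1_i$ be the indicator function of colour $i$, and put $\omega_\pa=1$, $\omega_\pb=1_\pb$, $\omega_\pc=1_\pc$. For a word $w=w_1\cdots w_l$ in the letters $\pa,\pb,\pc$, of length $|w|=l\geq0$, define
\[
\psi_w=G\omega_{w_1}\cdots G\omega_{w_l}\iota,\qquad\Pi_w=\Pi_{w_1}\cdots\Pi_{w_l}.
\]

\begin{lemma}\label{colour}
There is an absolute integer $C_1$ with the following property. Let $k\geq1$ and $J=2^{C_1k}$, and let $e_1,\dots,e_J$ be the indicator functions of the cells $[(j-1)/J,j/J)$. Then the cells in $[0,2^{-k})$ can be coloured so that, however the rest of $[0,1)$ is coloured, the vectors $(\langle\psi_w,e_j\rangle)_{j\leq J}$ with $|w|\leq5k$ are linearly independent.
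\end{lemma}

\begin{proof}
Put $m=5k$. The change from $(\omega_i)$ to $(1_i)$ is linear and invertible, so by multilinearity we may replace each $\omega_i$ by $1_i$. Let
\[
\phi_w=S^21_{w_1}\cdots S^21_{w_l}\iota .
\]
Since $Gg=-S^2g+\iota\int_0^1g$, induction shows that $\psi_w$ equals $\pm\phi_w$ plus a linear combination of the $\phi_u$ with $u$ a proper prefix of $w$. So it suffices to treat the $\phi_w$. The value $\phi_w(s)$ depends only on the colours in $[0,s]$, and a dilation multiplies each $\phi_w$ by a nonzero constant. We may therefore colour unit intervals of the half-line and rescale at the end. On an interval of one colour, each $\phi_w$ with $|w|\leq m$ is a polynomial of degree at most $2m+1$.

Suppose that $[0,n)$ is coloured, with $n\geq1$. Let $\phi^\gamma=\sum\gamma_w\phi_w$ with $\gamma\neq0$, where the longest word in the support of $\gamma$ has length $l\leq m$. We claim that one can append at most $l(2m+1)$ unit intervals so that $\phi^\gamma$ is nonzero at the right endpoint.

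For $l=0$ we have $\phi^\gamma(n)=\gamma_\emptyset n\neq0$. For $l\geq1$, let $i$ be the first letter of a longest word in the support, and put $\gamma'_w=\gamma_{iw}$. By induction, extend the colouring so that $\phi^{\gamma'}$ is nonzero at the endpoint. Then append $2m+1$ intervals of colour $i$. On them $(\phi^\gamma)''=\phi^{\gamma'}\not\equiv0$. So the polynomial $\phi^\gamma$ is nonzero at one of their $2m+2$ integer points, and we stop there. This proves the claim.

Each use of the claim lowers the dimension of the space of those $\gamma$ for which $\phi^\gamma$ vanishes on the coloured interval. There are fewer than $3^{m+1}$ words. So the $\phi_w$ become independent on some $[0,n)$ with $n\leq3^{m+1}m(2m+1)$. Divide each unit interval into at least $2m+2$ equal cells. A polynomial of degree at most $2m+1$ with zero integral over each of these cells is zero. Finally, round $n$ and the number of cells up to powers of two, and shrink $[0,n)$ to $[0,2^{-k})$.
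\end{proof}

Call a colouring \emph{$k$-good} if it is constant on each of these $J$ cells and is given by Lemma \ref{colour} on $[0,2^{-k})$.

\subsection{Singular Values of the Equilibrium Kernel}

Put $\delta=1/400$. Given a colouring and $z,\zeta\in[\delta,2\delta]$, consider the two-stage game with
\begin{equation}\label{game3}
f=1_\pb,\qquad B_i(2-s)=\sqrt z\,\omega_i(s),\quad i\in\{\pa,\pb,\pc\}.
\end{equation}
It satisfies {\bf(A1)} and {\bf(A2)}.

Call a function \emph{elementary of order $d$} if it is obtained from the constant $1$ by $d$ applications of $S$ or $S^*$, with one multiplication by some $\omega_i$ allowed before the first application and after each. Elementary functions take values in $[0,1]$. The function $\psi_w$ is elementary of order $2|w|+1$.

\begin{lemma}\label{series}
In the game \eqref{game3}, formula \eqref{kernel} holds with $\bar h=-\sqrt z\,h$, where
\begin{equation}\label{h}
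h(z,\zeta)=\sum_wc_wz^{|w|}\,\psi_w\otimes Q\Pi_w\xi
\end{equation}
and the $c_w$ are nonzero integers. The coefficient of $z^{m_1}\zeta^{m_2}$ in $h$ is a signed sum of tensor products of two elementary functions, of orders $2m_1+1$ and $m_2$. The function $h$ extends holomorphically to $|z|,|\zeta|<4\delta$, where its Hilbert--Schmidt norm is at most $2$. Recolouring a set of measure $\eta$ changes $h$ by at most $C\sqrt\eta$ in that norm.
\end{lemma}

\begin{proof}
Since $\|U\|,\|V\|\leq3z$, the system \eqref{red} is solved by
\[
\lambda=(I+V)^{-1}p,\qquad p=(I+V)^{-1}\sum_{j\geq0}\big(-U(I+V)^{-2}\big)^j\,\iota\otimes\xi .
\]
Expand $(I+V)^{-1}=\sum(-V)^l$ and $(I+V)^{-2}=\sum(l+1)(-V)^l$. Each active player $i$ contributes the term $zG\omega_i\otimes\Pi_i$ to exactly one of $U$ and $V$. A word splits in exactly one way at the occurrences of the leader. So in both $\lambda$ and $p$, the coefficient of the word $w$ is an integer $c_w$ with $1\leq|c_w|\leq2^{|w|}$. Lemma \ref{stage} now gives \eqref{h}.

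View $Q,P,P_f$ as $2\times2$ operator matrices. By \eqref{Pf}, the coefficient of $\zeta^j$ in any entry is either zero or, up to sign, a product of $j$ factors $S$ or $S^*$ and some multiplications by $f$. Hence, for $|w|=m_1$, the coefficient of $\zeta^{m_2}$ in $Q\Pi_w\xi$ is a signed sum of at most $2^{m_1}2^{m_1+m_2}$ elementary functions of order $m_2$. There are $3^{m_1}$ such words. So the coefficient of $z^{m_1}\zeta^{m_2}$ in $h$ has at most $24^{m_1}2^{m_2}$ terms, counted with multiplicity. This gives holomorphy and the bound $(1-96\delta)^{-1}(1-8\delta)^{-1}<2$.

The operators $S$, $S^*$ and $\omega_i$ are contractions of both $L^2$ and $L^\infty$. So recolouring changes an elementary function of order $d$ by at most $(d+1)\sqrt\eta$ in $L^2$. Summing the series gives the last claim.
\end{proof}

\begin{theorem}\label{three}
There is an absolute constant $C_2$ such that, for every $k\geq1$ and every $k$-good colouring,
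\begin{equation}\label{sv}
\sigma_{2^{k-1}+1}\big(h(z,\zeta)\big)\geq e^{-C_2k^2}
\end{equation}
for all $(z,\zeta)$ in a subset of $[\delta,2\delta]^2$ of at least half its area.
\end{theorem}

\begin{proof}
Put $r=2^k$, and let $\mathsf H(z,\zeta)$ be the $J\times J$ matrix with entries $\langle h,e_j\otimes e_l\rangle$. Pairings are bilinear, and the constants in this proof are absolute.

\emph{Step 1: some $r\times r$ minor of $\mathsf H$ has a nonzero Taylor coefficient of low order.} By Lemma \ref{colour}, the span of the $e_j$ contains functions $\psi_w^*$ such that, for $|w|,|w'|\leq5k$, the pairing $\langle\psi_w^*,\psi_{w'}\rangle$ is $1$ if $w=w'$ and $0$ otherwise. Pairing \eqref{h} with $\psi_w^*$ in the first variable gives
\begin{equation}\label{extract}
c_wz^{|w|}Q\Pi_w\xi+O(z^{5k+1}).
\end{equation}
By \eqref{Pf} and \eqref{QPQ}, we have $QP\xi=\zeta\iota+O(\zeta^3)$ and, on the range of $Q$,
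\[
T_\pa:=Q(I-P)Q=\zeta^2G\omega_\pa+O(\zeta^4),\qquad T_\pb:=Q(I-P)QP_fQ=\zeta^2G\omega_\pb+O(\zeta^4).
\]
So for each of the $r$ words $u\in\{\pa,\pb\}^k$,
\[
T_{u_1}\cdots T_{u_k}QP\xi=\zeta^{2k+1}\psi_u+O(\zeta^{2k+2}).
\]
Multiplying out and using $Q^2=Q$, we write the left side as $\sum_wd_{uw}Q\Pi_w\xi$, with integers $d_{uw}$ and $|w|\leq4k+1\leq5k$. Put $g_u=\sum_wd_{uw}c_w^{-1}z^{5k-|w|}\psi_w^*$. By \eqref{extract}, for $u,u'\in\{\pa,\pb\}^k$,
\[
\langle h,g_u\otimes\psi_{u'}^*\rangle=z^{5k}\big(\zeta^{2k+1}1_{\{u=u'\}}+O(\zeta^{2k+2})+O(z)\big).
\]
In the determinant of this $r\times r$ matrix, the coefficient of $z^{5kr}\zeta^{(2k+1)r}$ is $1$. By the Cauchy--Binet formula, the determinant is a combination of $r\times r$ minors of $\mathsf H$ whose coefficients are polynomials in $z$. Hence some minor $D(z,\zeta)$ has a nonzero coefficient $D_{m_1m_2}$ of $z^{m_1}\zeta^{m_2}$, with $m_1\leq5kr$ and $m_2\leq3kr$.

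\emph{Step 2: this coefficient is not too small.} Consider subsets of $[0,1]^d$ defined by inequalities $s_i<s_j$ and by conditions that certain coordinates lie in given unions of cells. Cut $[0,1]^d$ into $J^d$ cubes, and cut each cube into $d!$ simplices according to the order of the fractional parts of $Js_1,\dots,Js_d$. Up to a null set, each of our subsets is a union of these simplices. So its volume is an integer multiple of $J^{-d}/d!$.

The integral over a cell of an elementary function of order $d-1$ is such a volume in dimension $d$. Products of such volumes are again of this kind, and the dimensions add. By Lemma \ref{series}, $D_{m_1m_2}$ is therefore a signed sum of such volumes in dimension $d=2m_1+m_2+3r\leq16kr$. Since it is nonzero and $\log(Jd)\leq Ck$,
\[
|D_{m_1m_2}|\geq(Jd)^{-d}\geq e^{-Ck^2r}.
\]
By Cauchy's inequality, there is a complex point $(z_0,\zeta_0)$ with $|z_0|=|\zeta_0|=\delta$ and $|D(z_0,\zeta_0)|\geq e^{-Ck^2r}$.

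\emph{Step 3: passage to real parameters.} The $e_j$ are orthogonal and have norm at most one. So
\begin{equation}\label{det}
|D|\leq\sigma_1(h)\cdots\sigma_r(h)\leq2^{r/2}\sigma_{r/2+1}(h)^{r/2}\leq2^r .
\end{equation}
Hence $\mathfrak u=\log(2^r/|D|)$ is nonnegative. In each variable it is superharmonic or identically $+\infty$.

Every nonnegative superharmonic function $\mathfrak v$ on the disc $|z|<4\delta$ satisfies
\begin{equation}\label{harnack}
\int_\delta^{2\delta}\mathfrak v(z)dz\leq C\,\mathfrak v(z_0)\qquad\text{for }|z_0|\leq\delta .
\end{equation}
Indeed, by the Riesz decomposition \cite{AG01}, $\mathfrak v$ is a nonnegative harmonic function plus an integral of Green functions against a positive measure. Harnack's inequality gives \eqref{harnack} for the harmonic part, and for the Green functions whose pole has modulus at least $3\delta$. The other Green functions have uniformly bounded integrals over $[\delta,2\delta]$ and are uniformly bounded below at $z_0$.

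Applying \eqref{harnack} in each variable gives
\[
\iint_{[\delta,2\delta]^2}\mathfrak u\,dz\,d\zeta\leq C\,\mathfrak u(z_0,\zeta_0)\leq Ck^2r .
\]
By \eqref{det}, $\log(2/\sigma_{r/2+1}(h))\leq2\mathfrak u/r$. Markov's inequality now gives \eqref{sv}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}{\rm(iii)}]
Let $k$ be the largest positive integer with $\delta e^{-2C_2k^2}>\varepsilon$, and take a game \eqref{game3} that satisfies \eqref{sv}. By \eqref{loss} and Lemma \ref{rank}, every linear filter of dimension at most $2^{k-1}$ has $\Loss_\pa\geq z\,e^{-2C_2k^2}>\varepsilon$. Hence $n(\varepsilon)>2^{k-1}\geq\exp(C^{-1}\sqrt\ell)$.

To obtain a single game, let $k_1=2$ and $k_{j+1}=k_j^3$. Start from a constant colouring, and at step $j$ recolour $[0,2^{-k_j})$ as in Lemma \ref{colour}. The $j$-th colouring is $k_j$-good. The limit colouring differs from it only on $[0,2^{-k_j^3})$. By Lemma \ref{series}, the two kernels differ by at most $C2^{-k_j^3/2}$.

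So for all large $j$, the kernel of the limit colouring satisfies
\[
\sigma_{2^{k_j-1}+1}(h)\geq\tfrac12e^{-C_2k_j^2}
\]
on a set of at least half the area of $[\delta,2\delta]^2$. Some point $(z,\zeta)$ lies in infinitely many of these sets. For the corresponding game $\mathfrak g$ we get $n_{\mathfrak g}(\varepsilon_j)>2^{k_j-1}$ for infinitely many $j$, where $\varepsilon_j=\frac\delta8e^{-2C_2k_j^2}$.
\end{proof}

\subsection{Nonlinear Filters}

In a two-stage game, say that $v\in\mathcal U_\pa$ has an \emph{$(n,K)$-representation} if
\[
\E[v(2-\cdot)|\F_1]=\Psi(Z),
\]
where $Z$ is an $\mathbb R^n$-valued random variable with $\E|Z|^2\leq K^2$, and $\Psi:\mathbb R^n\to L^2$ is $K$-Lipschitz. The number $K$ bounds the size and the sensitivity of the filter. As an example, consider
\[
dZ=K_1(t,Z)dt+K_2(t,Z)dW,\quad Z(0)=0,\qquad v=K_3(t,Z),
\]
with coefficients that are Lipschitz in $Z$ and bounded at $Z=0$, uniformly in $t$. By the Markov property and the standard stability estimate, $Z(1)$ gives an $(n,K)$-representation for some finite $K$. The covering argument below is of the kind used for stable nonlinear approximation in \cite{CDPW22}.

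\begin{theorem}\label{nonlinear}
{\rm(i)} In the game of Theorem \ref{two}, $\bar v_\pa$ has no $(n,K)$-representation with finite $n$ and $K$.

{\rm(ii)} Fix $\gamma>0$ and let $\Delta\geq1$. There is $c>0$ such that, for every small $\varepsilon$, one of the two-stage games above has the following property. If $\Loss_\pa(v)\leq\varepsilon$ and $v$ has an $(n,\varepsilon^{-\gamma})$-representation, then $n\geq c\,\ell/\log\ell$ when $\Delta=1$, and $n\geq\exp(c\sqrt\ell)$ when $\Delta\geq2$.
\end{theorem}

\begin{proof}
Suppose that $\|v-\bar v_\pa\|\leq\eta$ and that $v$ has an $(n,K)$-representation. By Chebyshev's inequality, with probability at least $1/2$ we have both $|Z|\leq2K$ and $\|\bar v_\pa(2-\cdot)-\Psi(Z)\|_{L^2}\leq2\eta$. The ball of radius $2K$ in $\mathbb R^n$ has an $(\eta/K)$-net of at most $(1+4K^2/\eta)^n$ points. So with probability at least $1/2$, the path $\bar v_\pa(2-\cdot)$ lies in one of that many fixed balls of radius $3\eta$ in $L^2$.

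The coordinates of this path along the left singular vectors of $\bar h$ are independent centred Gaussian variables with standard deviations $\sigma_j=\sigma_j(\bar h)$. So each ball has probability at most $\prod_{j\leq m}(3\eta/\sigma_j)$. For every $m$ we conclude that
\begin{equation}\label{cover}
\prod_{j=1}^m\frac{\sigma_j}{3\eta}\leq2\Big(1+\frac{4K^2}\eta\Big)^n .
\end{equation}
For (i), take $v=\bar v_\pa$ and $m=n+1$, and let $\eta\to0$. Since $\sigma_{n+1}>0$, this contradicts \eqref{cover}.

For (ii), take $\eta=\sqrt\varepsilon\leq1/5$, which is allowed by \eqref{loss}. Let $m$ be the number of singular values that are at least $3\sqrt\eta$. Then \eqref{cover} gives $\eta^{-m/2}\leq\eta^{-1/2-(4\gamma+2)n}$, so $n\geq(m-1)/(8\gamma+4)$. Theorem \ref{two} gives a game with $m\geq C^{-1}\ell/\log\ell$. When $\Delta\geq2$, Theorem \ref{three} gives a game with $m\geq\exp(C^{-1}\sqrt\ell)$.
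\end{proof}

\section{Concluding remarks}

Among hypotheses that prescribe a partial order of inclusions, only a total order guarantees a finite-dimensional equilibrium of the kind found in \cite{ZS}. For uncontrolled observations and under {\bf(A1)}, every other partial order leads to one of two worst-case growth rates for the filter dimension. The faster rate occurs exactly when some player is incomparable with two others.

Several questions remain open. Our examples have time-varying coefficients, and we have no lower bound for constant ones. In case (iii) we do not know whether one game satisfies the lower bound for all small $\varepsilon$. Finally, the upper bounds do not cover followers with different state weights, or sensors through which the players can signal.

\end{document}
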